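# A SHORT PROOF OF THE ROBERTS–ROSENTHAL THEOREMS ON GEOMETRIC ERGODICITY

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: 60J05 (60J35, 65C05)
Keywords and phrases: Geometric ergodicity, Reversible Markov chain, Spectral gap, Hybrid sampler.

**Abstract**
Roberts and Rosenthal (1997) characterized the $L^2$ spectral gap of a reversible Markov chain, and showed that it follows from each of six forms of geometric ergodicity. We give a short, self-contained proof of this theorem. The new step compares the chain with a killed version of itself, and replaces renewal theory, the construction of drift functions, and the existence theorem for small sets. We also shorten the proof of their theorem on hybrid samplers whose component updates have powers converging in operator norm to the Gibbs updates.

## 1 Introduction

For reversible Markov chains, geometric convergence in total variation forces a spectral gap in $L^2$. This fact, which underlies much of the theory of Markov chain Monte Carlo, is part of Theorem 2.1 of Roberts and Rosenthal (1997), hereafter RR. Their theorem makes two assertions. The first is that four conditions on initial distributions in $L^2(\pi)$ are equivalent. The second is that these conditions follow from any one of six notions of geometric ergodicity.

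A short proof of the first assertion is known. It rests on an observation of Röckner and Wang (2001); see Hairer, Stuart and Vollmer (2014, Proposition 2.8 and Lemma 2.9), and Bradley (2019, Theorem 3.3) for an elementary treatment along dyadic times. We use this observation as Lemma 2.1, and claim no novelty for it.

The difficulty lies in the second assertion, because the rate of convergence may depend on the starting point, or may be given for just one initial distribution. RR first find a small set (Jain and Jamison, 1967). They next obtain a common rate from the solidarity theorem of Nummelin and Tweedie (1978), which builds on the renewal arguments of Kendall (1959) and Vere-Jones (1962). They then produce a square-integrable drift function (Meyn and Tweedie, 1993). The later accounts that we know still take the solidarity step from this general theory (Bradley, 2019, Remark 4.4; Gallegos-Herrada, Ledvinka and Rosenthal, 2023). Direct spectral bounds for reversible chains are available (Baxendale, 2005; Taghvaei and Mehta, 2020), but they start from drift and minorization conditions.

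In Section 2 we replace all of this by one lemma (Lemma 2.2), which uses only an orthogonal projection and positivity. The functions which relax at a given rate form a closed subspace $H$ containing the constants. We kill the chain in a way that changes its operator only by terms lying in $H$. The killed operator then contracts $H$, and agrees with the original operator modulo $H$. Since the constant $1\in H$ dominates every bounded function up to a multiple, the contraction passes from $H$ to $H^\perp$.

Killing on a set and subtracting a minorizing kernel are classical devices (Nummelin, 1984), and the domination step is familiar from Perron–Frobenius theory. We have not found them combined in this way elsewhere. The resulting proof (Theorem 2.1) needs no irreducibility, aperiodicity or countable generation. It also gives a sharp bound on the gap when convergence is uniform on a set of positive measure (Corollary 2.1).

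In Section 3 we treat the other theorem of RR, on hybrid samplers (Theorem 3.1). There the mechanism is theirs, and our contribution is only to shorten the argument.

We do not reprove the equivalence of the six notions among themselves (RR, Proposition 2.1), and we never use it. Nor do we consider the converse implication, for which see Roberts and Tweedie (2001).

## 2 Geometric ergodicity of reversible chains

Let $P$ be a Markov kernel on an arbitrary measurable space $\mathcal X$, reversible with respect to a probability measure $\pi$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of real $L^2(\pi)$. We identify a signed measure $\mu=f\pi$ with its density, so that $\|\mu\|_{L^2(\pi)}=\|f\|$. By reversibility, $\mu P$ has density $Pf$.

Put $\Pi f=\pi(f)$ and $A=P-\Pi$. Both $P$ and $A$ are self-adjoint contractions, and $A^n=P^n-\Pi$ for $n\in\mathbb N=\{1,2,\dots\}$. Total variation is normalized by $\|\nu\|_{\rm var}=\frac12\sup_{|g|\le1}|\nu(g)|$. Thus, for a probability measure $\mu=f\pi\in L^2(\pi)$,

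$$\|\mu P^n-\pi\|_{\rm var}=\tfrac12\,\pi(|A^nf|)\le\tfrac12\|A^nf\|=\tfrac12\|\mu P^n-\pi\|_{L^2(\pi)}. \tag{1}$$

A measurable set $S$ with $\pi(S)>0$ is *small* if there are $k\in\mathbb N$ and a non-zero measure $\nu$ with $P^k(x,\cdot)\ge\nu(\cdot)$ for all $x\in S$. The hyper-small sets of RR are a special case. Write $\pi_S=\pi(\cdot\cap S)/\pi(S)$.

Below, $V:\mathcal X\to[1,\infty]$ is measurable and $\pi$-a.e. finite. The space $L^\infty_V$ has norm $|f|_V=\sup|f|/V$, and $L^\infty_{V,0}$ is its mean-zero subspace. All rates are taken in $(0,1)$ and all constants are finite. The six notions are as follows.

- **(a)** There is $\rho$ such that for $\pi$-a.e. $x$, $\ \|P^n(x,\cdot)-\pi\|_{\rm var}\le C_x\rho^n$ for all $n$.
- **(a′)** For each $x$ in some set of positive $\pi$-measure, there are $C_x,\rho_x$ with $\|P^n(x,\cdot)-\pi\|_{\rm var}\le C_x\rho_x^n$ for all $n$.
- **(a″)** For some small set $S$, there are $C,r$ with $\|\pi_SP^n-\pi\|_{\rm var}\le Cr^n$ for all $n$.
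- **(b)** For some $V,C,\rho$, we have $\sup_{|f|\le V}|P^nf(x)-\pi(f)|\le CV(x)\rho^n$ for all $x$ and $n$.
- **(c)** For some $V$ and $m$, $\ \|P^m-\Pi\|_{L^\infty_V}<1$.
- **(d)** For some $V$ and $m$, $\ \|P^m\|_{L^\infty_{V,0}}<1$.

Each is implied by the corresponding condition in Proposition 2.1 of RR, where (a′) is required almost everywhere and $S$ is hyper-small. In (b), (c) and (d) we shall use only bounded test functions, so moments of $V$ play no role.

**Theorem 2.1** *Let $P$ be reversible with respect to $\pi$. For each $\rho\in(0,1)$, the following are equivalent.*

*(i) For every probability measure $\mu\in L^2(\pi)$ there is $C_\mu$ with $\|\mu P^n-\pi\|_{L^2(\pi)}\le C_\mu\rho^n$ for all $n$.*

*(ii) For every signed measure $\mu\in L^2(\pi)$ with $\mu(\mathcal X)=0$, we have $\|\mu P\|_{L^2(\pi)}\le\rho\|\mu\|_{L^2(\pi)}$; that is, $\|A\|\le\rho$.*

*(iii) For every probability measure $\mu\in L^2(\pi)$ there is $C_\mu$ with $\|\mu P^n-\pi\|_{\rm var}\le C_\mu\rho^n$ for all $n$.*

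*(iv) Statement (iii) holds with $C_\mu=\frac12\|\mu-\pi\|_{L^2(\pi)}$.*

*Moreover, any one of (a), (a′), (a″), (b), (c), (d) implies that (i)–(iv) hold for some $\rho<1$.*

The proof is organized around the linear spaces

$$H_r=\{f\in L^2(\pi)\,;\ \|A^nf\|=O(r^n)\},\qquad 0<r<1 .$$

They increase with $r$, contain the constants, and are invariant under $P$. We test for membership by means of the identity

$$\|A^nf\|^2=\langle f,A^{2n}f\rangle . \tag{2}$$

**Lemma 2.1** *If $f\in H_r$, then $\|A^nf\|\le r^n\|f\|$ for all $n$. Consequently $H_r$ is closed, and if it contains all bounded functions then $\|A\|\le r$.*

**Proof:**
Let $\|f\|=1$. By (2), $\|A^nf\|^2\le\|A^{2n}f\|$. Iterating gives $\|A^nf\|^{2^j}\le\|A^{2^jn}f\|\le Cr^{2^jn}$. Take $2^j$-th roots and let $j\to\infty$. The remaining claims follow by continuity of $A^n$ and density of the bounded functions. □

Call an operator *positivity-preserving* if it maps non-negative functions to non-negative functions. In the next lemma, $M$ should be thought of as a killed version of $P^k$.

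**Lemma 2.2** *Let $M$ be a positivity-preserving linear contraction of $L^2(\pi)$ with $\|M1\|<1$. Suppose that the range of $P^k-M$ lies in $H_r$, for some $k\ge0$ and $r<1$. Then $\|A\|<1$.*

**Proof:**
Write $H=H_r$. Choose $m\in\mathbb N$ with $\theta=\|M1\|+r^m<1$, and set $N=MP^m$ and $\ell=k+m$. Then $N$ is positivity-preserving and $\theta\ge r^\ell$. Since $Nf=\pi(f)M1+MA^mf$, Lemma 2.1 gives the second of the two properties

$$(P^\ell-N)\,L^2(\pi)\subseteq H,\qquad\qquad \|Nf\|\le\theta\|f\|\quad(f\in H). \tag{3}$$

The first holds by hypothesis, and shows that $N$ maps $H$ into $H$. As $1\in H$, we obtain $\|N^n1\|\le\theta^n$.

Let $E$ be the orthogonal projection onto $H^\perp$. It commutes with $P$, because $P$ is self-adjoint and preserves $H$. Hence $EN=EP^\ell=P^\ell E$ by (3). If $|g|\le1$, then $|N^ng|\le N^n1$ and $\pi(Eg)=0$, so

$$\|A^{\ell n}Eg\|=\|P^{\ell n}Eg\|=\|EN^ng\|\le\|N^n1\|\le\theta^n .$$

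Since $A$ is a contraction, it follows that $Eg\in H_s$ with $s=\theta^{1/\ell}\ge r$. Also $g-Eg\in H\subseteq H_s$. So $H_s$ contains all bounded functions, and Lemma 2.1 gives $\|A\|\le\theta^{1/\ell}<1$. □

**Proof of Theorem 2.1:**

$(ii)\Longrightarrow(i),(iv)$, and $(i)$ or $(iv)\Longrightarrow(iii)$: Use (1), together with $A^nf=A^n(f-1)$.

$(iii)\Longrightarrow(ii)$: If $\mu$ is a probability measure with bounded density $f$, then (1) and (2) give

$$\|A^nf\|^2\le 2\sup|f|\;\|\mu P^{2n}-\pi\|_{\rm var}. \tag{4}$$

So $H_\rho$ contains the bounded probability densities. These span the bounded functions, and Lemma 2.1 applies.

$(a'')\Longrightarrow(ii)$ for some $\rho$: By (4), $\mathbf 1_S\in H_r$. Let $M$ be the non-negative kernel

$$M(x,\cdot)=P^k(x,\cdot)-\mathbf 1_S(x)\,\nu(\cdot).$$

It is dominated by $P^k$, so it defines a contraction of $L^2(\pi)$. We have $0\le M1=1-\nu(\mathcal X)\mathbf 1_S$, so $\|M1\|<1$. The range of $P^k-M$ consists of multiples of $\mathbf 1_S$. Apply Lemma 2.2.

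$(a')\Longrightarrow(ii)$ for some $\rho$: The sets

$$F_j=\{x\,;\ \|P^n(x,\cdot)-\pi\|_{\rm var}\le j(1-1/j)^n\text{ for all }n\},\qquad j\ge2,$$

cover a set of positive measure. If they are measurable, let $S$ be one of them with $\pi(S)>0$. In general, let $S$ be a non-null measurable hull of one of them (see Appendix). With $r=1-1/j$, each measurable $f$ with $|f|\le1$ then satisfies $|A^nf|\le2jr^n$ a.e. on $S$. If $f$ also vanishes off $S$, then (2) gives $\|A^nf\|^2\le2jr^{2n}$. Since $H_r$ is a closed subspace,

$$\mathbf 1_Sf\in H_r\qquad\text{for all }f\in L^2(\pi). \tag{5}$$

Apply Lemma 2.2 with $k=0$ and $Mf=\mathbf 1_{S^c}f$.

$(a)$, $(b)$, $(c)$ or $(d)\Longrightarrow(a')$: This is clear for (a), and for (b) because $V\ge1$. Under (c) or (d), there is $s\in(0,1)$ with $|P^mf|_V\le s|f|_V$ for all bounded mean-zero $f$, a class which $P^m$ preserves. Iterating from $g-\pi(g)$, where $|g|\le1$, gives $\|P^{mj}(x,\cdot)-\pi\|_{\rm var}\le V(x)s^j$. Since $\|P^n(x,\cdot)-\pi\|_{\rm var}$ is non-increasing in $n$, (a′) follows. □

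**Remark 2.1** *Lemma 2.2 is what handles (a′) and (a″). Under (a), truncation is enough: (5) then holds with $r=\rho$ for a sequence of sets $S$ covering almost all of $\mathcal X$, so $\|A\|\le\rho$. For such matching of rates, see Roberts and Tweedie (2001).*

The theorem is now proved. As a by-product, a more careful choice of the killed operator gives an explicit bound.

**Corollary 2.1** *Let $P$ be reversible with respect to $\pi$. Suppose that $\pi(S)>0$, that $0<r<1$, and that $\|P^n(x,\cdot)-\pi\|_{\rm var}\le Cr^n$ for all $x\in S$ and $n\in\mathbb N$. Then*

$$\|P-\Pi\|\le1-(1-r)\,\pi(S).$$

**Proof:**
As above, (5) holds, so multiplication $D$ by $\mathbf 1_{S^c}$ preserves $H_r$. The operator $N=DPD$ is self-adjoint, is positivity-preserving, and maps $H_r$ into itself. Moreover $P-N=(I-D)P+DP(I-D)$ has range in $H_r$.

For $f\in H_r$, put $u=Df$ and $\theta=1-(1-r)\pi(S)\ge r$. By Cauchy–Schwarz, $\pi(u)^2\le\pi(S^c)\|u\|^2$. Applying Lemma 2.1 to $u-\pi(u)$ therefore gives

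$$|\langle f,Nf\rangle|=|\langle u,Pu\rangle|\le\pi(u)^2+r\big(\|u\|^2-\pi(u)^2\big)\le\theta\|f\|^2 .$$

By self-adjointness, (3) holds with $\ell=1$. The argument following (3) then gives $\|A\|\le\theta$. □

**Remark 2.2** *The bound is attained for all $r$ and $p=\pi(S)$ in $(0,1)$. On $\{-1,0,1\}$, let $\pi(0)=p$ and $\pi(\pm1)=(1-p)/2$. Let $P_0$ jump from $0$ according to $\pi$, and from $\pm1$ move to $0$ with probability $p$, staying put otherwise. Then $P=rI+(1-r)P_0$ is reversible, and $P^n(0,\cdot)-\pi=r^n(\delta_0-\pi)$. On the other hand, $f(x)=x$ is a mean-zero eigenfunction with eigenvalue $1-(1-r)p$.*

## 3 Inheritance for hybrid samplers

Reversibility is not assumed in this section. Let $\pi$ be a probability measure on $\mathcal X_1\times\dots\times\mathcal X_k$, and let $P_i$ resample coordinate $i$ from its conditional distribution under $\pi$. The deterministic-scan and random-scan Gibbs samplers are $P_1\cdots P_k$ and $\frac1k\sum_iP_i$.

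Let $\mathcal N$ be a norm on signed measures. As with $L^2(\pi)$, it may be finite only on a subspace containing $\pi$, and operator norms are then taken over that subspace. Write $\|T\|_{\mathcal N}$ for the operator norm of $\mu\mapsto\mu T$, and $\|T\|_0\le\|T\|_{\mathcal N}$ for the norm of its restriction to measures of total mass zero.

Following RR, we call $\mathcal N$ *$\pi$-contracting* if $\|T\|_{\mathcal N}\le1$ for every Markov kernel $T$ with $\pi T=\pi$. We call such a kernel *$\mathcal N$-geometrically ergodic* if $\|T^m\|_0<1$ for some $m$.

**Theorem 3.1** *Let $\mathcal N$ be $\pi$-contracting, and let $Q_1,\dots,Q_k$ be Markov kernels with $\|Q_i^n-P_i\|_{\mathcal N}\to0$ for each $i$. If either Gibbs sampler is $\mathcal N$-geometrically ergodic, then so is the hybrid sampler $P_C=\frac1k\sum_iQ_i$.*

**Remark 3.1** *RR expand a power of $P_C$ and estimate the terms, once for each scan. Taking the contrapositive treats both scans together and removes the estimates. The proof also checks that $\pi Q_i=\pi$, which RR leave implicit.*

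**Proof:**
For large $n$, the operator $Q_i^n$ is bounded. Since $\pi Q_i^m\to\pi P_i=\pi$, we get $\pi Q_i^n=\lim_m\pi Q_i^{m+n}=\pi$. Comparing $n$ and $n+1$ gives $\pi Q_i=\pi$.

Suppose that $P_C$ is not $\mathcal N$-geometrically ergodic, so that $\|P_C^\ell\|_0=1$ for every $\ell$. Let $W_\ell$ be the convex hull of the products $Q_{i_1}\cdots Q_{i_\ell}$. The convex function $\|\cdot\|_0$ is at most $1$ on $W_\ell$, and equals $1$ at $P_C^\ell$, the average of all these products. Any $T\in W_\ell$ satisfies $P_C^\ell=\epsilon T+(1-\epsilon)T'$ for some $\epsilon>0$ and $T'\in W_\ell$. Hence $\|\cdot\|_0\equiv1$ on $W_\ell$. In particular, for all $m$ and $n$,

$$\big\|(Q_1^n\cdots Q_k^n)^m\big\|_0=\Big\|\Big(\tfrac1k\sum_iQ_i^n\Big)^m\Big\|_0=1 .$$

Letting $n\to\infty$ shows that neither Gibbs sampler is $\mathcal N$-geometrically ergodic. □

## 4 Appendix: Measurable choice of the set $S$

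On a general state space, the sets $F_j$ in the proof of Theorem 2.1 need not be measurable. The following standard fact about measurable hulls is all that we require.

**Lemma 4.1** *Suppose that countably many arbitrary sets $F_j$ cover a measurable set of positive $\pi$-measure. Then there are $j$ and a measurable set $S$ with $\pi(S)>0$, such that every measurable $B\supseteq F_j$ contains $\pi$-almost every point of $S$.*

**Proof:**
For each $j$, intersect a minimizing sequence to obtain a measurable $S_j\supseteq F_j$ of least measure. The $S_j$ cannot all be null, so let $S=S_j$ be one that is not. If $B\supseteq F_j$ is measurable, then $S\cap B\supseteq F_j$, and minimality gives $\pi(S\cap B)=\pi(S)$. □

In Section 2, the lemma is applied to the measurable sets $B=\{x\,;\ |A^nf(x)|\le2jr^n\}$, with $f$ measurable and $|f|\le1$.
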